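\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=3cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bF}{\mathbf F}
\newcommand{\bM}{\mathbf M}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\oA}[1]{\overline{\mathcal A^{#1}}}
\newcommand{\oI}[1]{\overline{\mathcal I^{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
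\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Typical divergence of the modified B-semismooth Newton method in $\ell_1$-penalized robust regression, and a globally convergent safeguard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the modified B-semismooth Newton method of Hans and Raasch for $\ell_1$-penalized minimization. Its global convergence was proven for residuals with compact level sets. The method was also applied successfully to robust regression with a Gaussian design, where compactness can fail. We ask whether it is globally convergent there, and show that it typically is not. In every dimension $n\ge2$ and for all large sample sizes, with probability as close to one as desired, the iterates escape to infinity from a set of starting vectors of positive asymptotic density. The lower bound on the density does not depend on the sample size. Among M-estimators with power-law curvature, the method converges for all data if and only if the influence function is unbounded. Finally, one more test in the line search and a change of one right-hand side give global and locally quadratic convergence without compact level sets, uniform convexity or strict complementarity. This includes ill-posed problems in $\ell_2$.
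\end{abstract}

\section{Introduction}

This paper deals with damped Newton methods for the problem
\begin{equation}\label{eq:min}
\min_{\bu\in\R^n}J(\bu),\qquad J(\bu):=g(\bu)+\sum_{k=1}^n w_k|u_k|,
\end{equation}
with a smooth, strictly convex functional $g$ and weights $w_k>0$. Such problems arise from Tikhonov regularization with sparsity constraints \cite{GrLo08,MuHaMaPi13} and from sparse robust regression. In the latter case, one is given an injective design matrix $\bA\in\R^{m\times n}$ with rows $\ba_k$, responses $\by\in\R^m$ and an even, convex measure function $\varphi$, and one sets
\begin{equation}\label{eq:reg}
g(\bu)=\frac1m\sum_{k=1}^m\varphi(\ip{\ba_k}{\bu}-y_k),\qquad w_1=\dots=w_n=w .
\end{equation}
The effect of an outlier in $\by$ is limited if the influence function $\varphi'$ is bounded. A standard example is the $L_1$-$L_2$ or pseudo-Huber function
\begin{equation}\label{eq:L1L2}
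\varphi(r)=2\big(\sqrt{1+r^2/2}-1\big).
\end{equation}

Let $\mathbf S_{\gamma\mathbf w}$ denote soft thresholding at the levels $\gamma w_k$, where $\gamma>0$ is arbitrary, and let $\|\cdot\|$ be the Euclidean norm. The minimizer of $J$ is the only zero of the residual $\bF$ and of the merit functional $\Theta$ given by
\begin{equation}\label{eq:F}
\bF(\bu):=\bu-\mathbf S_{\gamma\mathbf w}(\bu-\gamma\nabla g(\bu)),\qquad \Theta(\bu):=\|\bF(\bu)\|^2 .
\end{equation}
Local semismooth Newton methods for $\bF(\bu)=\mathbf 0$ were analyzed in \cite{GrLo08,MuHaMaPi13}. Building on work of Pang \cite{Pa90,Pa91}, Hans and Raasch globalized them by an Armijo rule for $\Theta$ \cite{HaRa15,HR}; see also the thesis \cite{Ha17}, which is set in $\ell_2$. Their modified method \texttt{modBSSN} converges whenever $\nabla^2g$ is bounded and uniformly positive definite and the level set of $\Theta$ at the starting vector is compact \cite[Theorem 12]{HR}.

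The second experiment in \cite{HR} is \eqref{eq:reg}, \eqref{eq:L1L2} with a standard normal design. Hans and Raasch point out that the level sets need not be bounded there, but they observe fast convergence. Indeed, $J$ is coercive and real analytic apart from the penalty, and every Newton system is uniquely solvable. One may therefore suspect that compactness is only needed for the proof. Our question is whether this is so: \emph{is the method globally convergent for robust regression?}

The literature that we know does not decide this. Convergence theorems for line searches on a residual describe accumulation points or assume bounded level sets \cite{DFG,EiWa94,HaPaRa92}, or they require a uniform bound on the pseudoinverse of the Hessian, as for Newton-MR \cite{NewtonMR}. Newton's method for $\sqrt{1+x^2}$ is the map $x\mapsto-x^3$, and no fixed damping makes it globally convergent \cite[Appendix D.2]{ZFCG}. The Armijo rule does cure this example, and every other one with $n=1$, see Remark \ref{rem:scope}. Known failures of Newton's method \emph{with} a line search are caused by singular Jacobians \cite{ByMaNo04,Po70}, or they occur for functions constructed for the purpose \cite{JaTo16}.

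In this work, we show that the answer is negative for the model of \cite{HR} itself. Our main result, Theorem \ref{th:gauss}, concerns Gaussian designs with fixed $n\ge2$ and large $m$. With probability at least $1-\delta$, for all responses and all $\gamma$, the iterates satisfy $\|\bu^{(j)}\|\ge2^{3^j}$ for a set of starting vectors of asymptotic density at least $c(n,\delta)>0$. Thus the failure occurs for well-conditioned designs, and more data do not remove it. The result carries over to the classical Newton method with a line search on $\|\nabla g\|^2$. Theorem \ref{th:dichotomy} shows that the cause is robustness itself. The method always converges if $\varphi'$ is unbounded. If $\varphi''$ decays like an integrable power or faster, it can diverge even from the usual starting vector $\mathbf 0$.

We then repair the method. Other globalizations of semismooth Newton methods are available. They insert shrinkage or projection steps \cite{GHR,MiUl14,XLWZ}, pass to the normal map \cite{OuMi}, or minimize the forward-backward envelope \cite{PaBe13,STP}. The last approach requires $\gamma\|\nabla^2g\|<1$, whereas the deblurring experiments in \cite{HR} favor values such as $\gamma=10^5$. We keep the index sets and the merit functional of \cite{HR}, and use the envelope only in an additional test which is feasible for every $\gamma$. The resulting method converges globally and locally quadratically (Theorems \ref{th:global} and \ref{th:local}) under the following assumption, which is in force for all finite-dimensional problems below.

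\begin{assumption}\label{ass}
\begin{enumerate}[label=(A\arabic*)]
\item The Hessian of $g$ is locally Lipschitz continuous, and there is $c_2<\infty$ with $0<\ip{\nabla^2g(\bu)\mathbf h}{\mathbf h}\le c_2\|\mathbf h\|^2$ for all $\bu$ and all $\mathbf h\ne\mathbf 0$.
\item The functional $J$ has a minimizer $\bu^*$.
\end{enumerate}
\end{assumption}

By strict convexity, $\bu^*$ is unique and $\varrho:=\liminf_{\|\bu\|\to\infty}J(\bu)/\|\bu\|$ lies in $(0,\infty]$. Assumption \ref{ass} holds for \eqref{eq:reg} if $\varphi\in C^3$ and $\varphi''$ is positive and bounded.

Section \ref{sec:methods} describes both methods and establishes their feasibility. The divergence results are proven in Section \ref{sec:div}. Section \ref{sec:conv} contains the convergence analysis of the safeguarded method.

\section{The modified B-semismooth Newton method and a safeguard}\label{sec:methods}

We first recall the method of \cite{HR} and derive a descent estimate which is uniform on compact sets. Afterwards we introduce the safeguard. The argument $\bu$ is omitted where it is clear.

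\subsection{The modified method and its feasibility}

Put $h_k^\pm:=\gamma(\nabla g(\bu))_k\pm\gamma w_k$. Then $F_k$ is the projection of $u_k$ onto $[h_k^-,h_k^+]$. The modified index sets of \cite{HR} form the partition
\begin{align*}
\oA+&=\{k:u_k>h_k^+,\ u_k\ge0\},&
\oI+&=\{k:u_k=h_k^+\}\cup\{k:h_k^-<u_k<0,\ h_k^+<0\},\\
\oA-&=\{k:u_k<h_k^-,\ u_k\le0\},&
\oI-&=\{k:u_k=h_k^-\}\cup\{k:0<u_k<h_k^+,\ h_k^->0\},\\
&&\oI\circ&=\{k:h_k^-<u_k<h_k^+,\ h_k^-\le0\le h_k^+\}.
\end{align*}
Let $\oA{}:=\oA+\cup\oA-$ and $\bM:=\nabla^2g(\bu)$. The Newton direction $\bd$ and the vector $\be:=\gamma\bM\bd$ are defined by
\begin{equation}\label{eq:d}
\begin{gathered}
e_k=-F_k\quad(k\in\oA{}),\qquad d_k=-u_k\quad(k\in\oI\circ),\\
\min\{\pm(u_k+d_k),\pm(q_k+e_k)\}=0\quad(k\in\oI\pm).
\end{gathered}
\end{equation}
These are the optimality conditions of a strictly convex quadratic program with simple bounds, so $\bd$ exists and is unique. Algorithm \texttt{modBSSN} uses $q_k=F_k$. Given $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$, it sets $\bu^{(j+1)}=\bu^{(j)}+t_j\bd^{(j)}$, where $t_j$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
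\begin{equation}\label{eq:armijo}
\Theta(\bu+t\bd)\le(1-2\sigma t)\Theta(\bu)
\end{equation}
at $\bu=\bu^{(j)}$. We shall also use the choice $q_k=h_k^\pm$ for $k\in\oI\pm$. The next lemma is a quantitative form of the descent property from \cite{HR,Pa91}.

\begin{lemma}\label{lem:descent}
For both choices of $q_k$, we have
\begin{equation}\label{eq:mono}
\ip{\bd+\bF}{\be+\bF}\le0 .
\end{equation}
For every compact set $\Omega$, there are $C,\bar t>0$ such that for $\bu\in\Omega$ and $0<t\le\bar t$,
\begin{equation}\label{eq:descent}
\|\bd\|\le C\|\bF(\bu)\|,\qquad \Theta(\bu+t\bd)\le(1-2t+Ct^2)\Theta(\bu).
\end{equation}
\end{lemma}

\begin{proof}
Throughout, the sets $\oA-$ and $\oI-$ are covered by symmetry. The $k$th term in \eqref{eq:mono} vanishes for $k\in\oA{}\cup\oI\circ$. For $k\in\oI+$, both choices give $F_k=\min\{u_k,q_k\}$ and $q_k\le h_k^+$. The numbers $u_k+d_k$ and $q_k+e_k$ are nonnegative with product zero. We obtain $F_k+d_k$ and $F_k+e_k$ by keeping one of them and not increasing the other. This proves \eqref{eq:mono}. It follows that $\gamma\ip{\bM\bd}{\bd}\le(1+\gamma c_2)\|\bF\|\|\bd\|$, which gives the bound on $\bd$.

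Choose $\bar t\le1$ with $\bar t(|e_k|+|F_k|)\le2\gamma w_k$ on $\Omega$ for all $k$. Let $\tilde F_k$ be the projection of $u_k+td_k$ onto $[h_k^-+te_k,h_k^++te_k]$. Then
\[
\min\{u_k+td_k,h_k^++te_k\}\le\tilde F_k\le h_k^++te_k,\qquad \tilde F_k\le\max\{u_k+td_k,h_k^-+te_k\}.
\]
We claim that $\tilde F_k$ lies in the convex hull of $(1-t)F_k$, $td_k$ and $te_k$.
\begin{itemize}
\item For $k\in\oA+$, this follows from $h_k^++te_k=(1-t)F_k$ and $u_k\ge0$.
\item For $k\in\oI\circ$, it follows from $u_k+td_k=(1-t)F_k$ and $h_k^-\le0\le h_k^+$.
\item For $k\in\oI+$, we have $d_k\ge-u_k$ and $e_k\ge-h_k^+$, hence $\tilde F_k\ge(1-t)F_k$. If $h_k^+\le0$, then $\tilde F_k\le te_k$. Otherwise $u_k=h_k^+=q_k=F_k$, so $\min\{u_k+td_k,h_k^++te_k\}=(1-t)F_k$. This number is at least $h_k^-+te_k$ by the choice of $\bar t$, and so it equals $\tilde F_k$.
\end{itemize}
Consequently $\|\tilde\bF\|^2\le(1-t)^2\Theta+t^2\|\bd\|^2+t^2\|\be\|^2$. Finally,
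\[
\|\bF(\bu+t\bd)-\tilde\bF\|\le\gamma\|\nabla g(\bu+t\bd)-\nabla g(\bu)-t\bM\bd\|\le Ct^2\|\bd\|^2 ,
\]
and \eqref{eq:descent} follows after enlarging $C$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Every bounded sequence produced by $\mathtt{modBSSN}$ converges to $\bu^*$. The sequence is bounded if $\|\bF(\bu^{(0)})\|<\gamma\varrho$.
\end{lemma}

\begin{proof}
Along a bounded sequence, the stepsizes are bounded away from zero by \eqref{eq:descent}. Hence $\Theta(\bu^{(j)})\to0$, and $\bu^*$ is the only accumulation point. The vector $\mathbf s=\bF/\gamma-\nabla g(\bu)$ is a subgradient of the penalty at $\bu-\bF$. Thus $|s_k|\le w_k$ and $\ip{\mathbf s}{\bu-\bF}=\sum_kw_k|u_k-F_k|$. Together with the convexity of $g$, this gives
\[
\gamma^{-1}\|\bF\|\|\bu\|\ge\ip{\nabla g(\bu)+\mathbf s}{\bu}\ge J(\bu)-g(\mathbf 0)-2\|\mathbf w\|\|\bF\| .
\]
Therefore $\liminf_{\|\bu\|\to\infty}\|\bF(\bu)\|\ge\gamma\varrho$.
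\end{proof}

\subsection{A safeguarded method and its feasibility}

By Lemma \ref{lem:bounded}, only unbounded iterates have to be prevented. To this end, we use the forward-backward envelope of Patrinos and Bemporad \cite{PaBe13},
\[
\Phi(\bu):=g(\bu)-\ip{\nabla g(\bu)}{\bF}+\frac{\Theta}{2\gamma}+\sum_kw_k|u_k-F_k| .
\]
For every $\gamma>0$, it is continuously differentiable and satisfies
\begin{equation}\label{eq:fbe}
J(\bu-\bF)-\frac{c_2}{2}\Theta(\bu)\le\Phi(\bu)\le J(\bu),\qquad \nabla\Phi(\bu)=\gamma^{-1}\bF-\bM\bF,
\end{equation}
see \cite[Proposition 2.2, Theorem 2.6]{STP}. In particular, $\nabla\Phi$ is locally Lipschitz continuous. For large $\gamma$, the envelope can be unbounded below and cannot serve as a merit functional. We only limit its growth.

Algorithm \texttt{safeBSSN} computes $\bd$ from \eqref{eq:d} with $q_k=h_k^\pm$ for $k\in\oI\pm$. It takes the largest $t\in\{1,\beta,\beta^2,\dots\}$ which satisfies both \eqref{eq:armijo} and
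\begin{equation}\label{eq:guard}
\Phi(\bu+t\bd)\le\Phi(\bu)+t\ip{\bM\bF(\bu)}{\bF(\bu)} .
\end{equation}
The test contains no new parameter. It costs one product with $\bM$ per iteration and one value of $g$ per trial point.

\begin{lemma}\label{lem:guard}
For every compact set $\Omega$, there is $\bar t>0$ such that \eqref{eq:armijo} and \eqref{eq:guard} hold for all $\bu\in\Omega$ and $0<t\le\bar t$.
\end{lemma}

\begin{proof}
By \eqref{eq:fbe} and \eqref{eq:mono},
\begin{align*}
\gamma\ip{\nabla\Phi}{\bd}=\ip{\bF}{\bd}-\ip{\bF}{\be}&\le-\ip{\bd}{\be}-2\ip{\bF}{\be}-\Theta\\
&=-\gamma\ip{\bM(\bd+\bF)}{\bd+\bF}+\gamma\ip{\bM\bF}{\bF}-\Theta .
\end{align*}
Since $\|\bd\|\le C\|\bF\|$, we get $\Phi(\bu+t\bd)\le\Phi(\bu)+t\ip{\bM\bF}{\bF}-t\Theta/\gamma+C't^2\Theta$ for $t\le1$, with $C'$ depending on $\Omega$. This and \eqref{eq:descent} prove the claim.
\end{proof}

\section{Divergence in robust regression}\label{sec:div}

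In this section, we apply \texttt{modBSSN} to \eqref{eq:reg}. Replacing $(g,w,\gamma)$ by $(\lambda g,\lambda w,\gamma/\lambda)$ with $\lambda>0$ changes neither $\bF$ nor the iterates, so we may rescale $g$.

\subsection{Divergence for Gaussian designs}

Let $n\ge2$ and let $\varphi$ be given by \eqref{eq:L1L2}. After rescaling and adding a constant, $g=\sum_k\phi(r_k)$ with $r_k=\ip{\ba_k}{\bu}-y_k$ and $\phi(r)=\sqrt{2+r^2}$. The weight becomes $W=mw/\sqrt2$. As $|r|\to\infty$,
\begin{equation}\label{eq:tails}
\phi'(r)=\sgn(r)\big(1-r^{-2}+O(r^{-4})\big),\qquad \phi''(r)=2|r|^{-3}\big(1+O(r^{-2})\big).
\end{equation}
The gradient of $g$ is bounded. Hence, if all $|u_k|$ are large enough, all indices belong to $\oA{}$ and
\begin{equation}\label{eq:far}
\bF=\gamma\bp,\qquad\bM\bd=-\bp,\qquad\text{where }\ \bp(\bu):=\nabla g(\bu)+W\sgn\bu .
\end{equation}

The idea is as follows. Far from the origin, $\bp$ is almost constant on each cone cut out by the hyperplanes $\ba_k^\perp$ and the coordinate hyperplanes, and it has opposite values on opposite cones. A jump into the opposite cone is therefore accepted or rejected because of lower order terms. We find thin cones along lines orthogonal to $n-1$ rows on which $\Theta$ approaches its limit \emph{from above}. There the Armijo rule rewards an overshoot. Each cone has a solid angle of order $m^{1-n}$, and their number is of order $m^{n-1}$.

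Let $I$ be a set of $n-1$ row indices. We give the definitions for $I=\{1,\dots,n-1\}$; other sets are relabeled in increasing order. For a Gaussian design, the following objects are well defined almost surely. Let $\bnu$ be the unit vector orthogonal to $\ba_1,\dots,\ba_{n-1}$ with $\nu_1>0$, and let $\mathbf P$ be the orthogonal projector onto $\bnu^\perp$. Let $\bff_1,\dots,\bff_{n-1}$ be the basis of $\bnu^\perp$ dual to $\ba_1,\dots,\ba_{n-1}$, and put $\bff_n:=m\bnu$. With $\xi_k:=\ip{\ba_k}{\bnu}$, define
\[
\bb:=\sum_{k\ge n}\frac{\sgn\xi_k}{(m\xi_k)^2}\,\ba_k,\qquad \Xi:=\sum_{k\ge n}\frac1{|m\xi_k|},\qquad B_i:=-\ip{\bb}{\bff_i}\quad(i<n),\qquad B_n:=1 .
\]
Replacing $(\ba_i,y_i)$ by $(-\ba_i,-y_i)$ does not change $g$. We make these sign changes for $i<n$ so that $B_i\ge0$, and then set
\[
\bv:=\sum_{i<n}\ba_i+\sum_{k\ge n}\sgn(\xi_k)\ba_k+W\sgn\bnu,\qquad S:=\ip{\bv}{\bnu},\qquad\chi:=-\ip{\bv}{\ba_1}.
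\]
For $\Gamma\ge1$, we call $I$ \emph{$\Gamma$-regular} if
\begin{enumerate}[label=(R\arabic*)]
\item $\|\ba_i\|\le\Gamma$, $\|\bff_i\|\le\Gamma$ and $B_i\ge1/\Gamma$ for $i<n$, and $|\nu_l|\ge1/\Gamma$ for all $l$;
\item $\sum_{k\ge n}(1+\|\ba_k\|)^2(m\xi_k)^{-2}\le\Gamma$ and $1\le\Xi\le m^{1/4}$;
\item $S\ge m/\Gamma$, $\|\bv\|\le\Gamma m$ and $\|\mathbf P\bv\|+\sqrt m\le\Gamma|\chi|$.
\end{enumerate}
In that case $1/\Gamma\le B_l\le\Gamma^2$ for all $l\le n$. We use the coordinates $\bu=\sum_{l\le n}z_l\bff_l$, that is, $z_i=\ip{\ba_i}{\bu}$ for $i<n$ and $z_n=\ip{\bnu}{\bu}/m$. For $\eps\in(0,1)$ and $R\ge1$, let
\[
\mathcal C_I:=\{\bu:z_1>0,\ z_i<\eps z_{i+1}\text{ for all }i<n\},\qquad \mathcal U_I:=\{\bu\in\mathcal C_I:z_1>R\}.
\]
By (R2), $1+\|\ba_k\|\le\sqrt\Gamma|m\xi_k|$ for $k\ge n$. So, if $I$ is $\Gamma$-regular, every $\bu\in\mathcal C_I$ satisfies
\begin{equation}\label{eq:cone}
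\bu=mz_n(\bnu+O(\eps)),\qquad\ip{\ba_k}{\bu}=m\xi_kz_n(1+O(\eps))\quad(k\ge n).
\end{equation}
Here and in the next proof, the constants in $O(\cdot)$ depend on $n$ and $\Gamma$ only.

\begin{lemma}\label{lem:trap}
Let $\eps$ be small enough in terms of $n$ and $\Gamma$, and let $m$ be large enough in terms of $n,\Gamma,\eps,\beta$. Let $I$ be $\Gamma$-regular with $\chi>0$. If $R$ is large enough in terms of all the data, then one step of $\mathtt{modBSSN}$ maps $\pm\mathcal U_I$ into $\mp\mathcal U_I$. Moreover, $\bu^{(0)}\in\mathcal U_I$ implies $\|\bu^{(j)}\|\ge2^{3^j}$ for all $j$.
\end{lemma}

\begin{proof}
Let $\bu\in\mathcal U_I$. All estimates carry over to $-\mathcal U_I$ by the symmetry $(\bu,\by)\mapsto(-\bu,-\by)$. By \eqref{eq:cone} and (R1), we have $\sgn\bu=\sgn\bnu$. For large $R$, formula \eqref{eq:far} applies, and $r_i=z_i(1+O(\eps))$ for $i<n$ and $r_k=m\xi_kz_n(1+O(\eps))$ for $k\ge n$.

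First, we expand the merit functional. By \eqref{eq:tails}, with scalar factors $1+O(\eps)$,
\[
\bp-\bv=-\sum_{i<n}\frac{1+O(\eps)}{z_i^2}\,\ba_i-\sum_{k\ge n}\frac{1+O(\eps)}{z_n^2}\,\frac{\sgn\xi_k}{(m\xi_k)^2}\,\ba_k .
\]
In particular, $\|\bp-\bv\|=O(z_1^{-2})$. Regularity gives $|\ip{\bv}{\ba_i}|\le\Gamma\|\mathbf P\bv\|=O(\chi)$ for $i<n$, and
\[
\sum_{k\ge n}\frac{|\ip{\bv}{\ba_k}|}{(m\xi_k)^2}\le\sum_{k\ge n}\frac{\|\mathbf P\bv\|\|\ba_k\|+S|\xi_k|}{(m\xi_k)^2}\le\Gamma\|\mathbf P\bv\|+\frac{S\,\Xi}{m}=O(\chi).
\]
Since $z_l^{-2}\le\eps^2z_1^{-2}$ for $l\ge2$, we obtain for large $R$
\begin{equation}\label{eq:merit}
\|\bp\|^2=\|\bv\|^2+2\chi z_1^{-2}(1+O(\eps)).
\end{equation}

Second, we compute the Newton direction. Put $\Lambda:=mS/(2\Xi)\ge m^{7/4}/(2\Gamma)$ and write $\bd=\Lambda\sum_{l\le n}X_lz_l^3\bff_l$. The equation $\bM\bd=-\bp$ reads
\[
\sum_{l\le n}\tfrac12z_l^3\ip{\bM\bff_l}{\bff_i}X_l=-\frac{\ip{\bp}{\bff_i}}{2\Lambda},\qquad i=1,\dots,n,
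\]
where $\bM=\sum_k\phi''(r_k)\ba_k\ba_k^\top$. The rows in $I$ contribute $1+O(\eps)$ to the coefficient of $X_l$ if $i=l<n$, and nothing otherwise. The other rows contribute
\[
\Big(\frac{z_l}{z_n}\Big)^3\sum_{k\ge n}\frac{\ip{\ba_k}{\bff_i}\ip{\ba_k}{\bff_l}}{|m\xi_k|^3}(1+O(\eps))=
\begin{cases}O(\eps^3),&l<n,\\-B_i+O(\eps),&i<l=n,\\ \Xi\,(1+O(\eps)),&i=l=n,\end{cases}
\]
by (R1), (R2) and $\ip{\ba_k}{\bff_n}=m\xi_k$. The right-hand side is $O(m^{-3/4})=O(\eps)$ for $i<n$, and it is $-\Xi\,(1+O(\eps))$ for $i=n$. After dividing the last equation by $\Xi\ge1$, we have an $O(\eps)$ perturbation of the triangular system $X_i-B_iX_n=0$ $(i<n)$, $X_n=-1$. Hence
\[
X_l=-B_l(1+O(\eps)),\qquad l=1,\dots,n .
\]

Third, we show that all long steps end in $-\mathcal U_I$. Put $\tau_l:=t\Lambda B_lz_l^2$ and suppose that $\tau_1\ge4$. Then $\tau_l\ge4$ for all $l$. The coordinates of $-(\bu+t\bd)$ are
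\[
z_l^+=z_l\big(\tau_l(1+O(\eps))-1\big)\in[\tfrac12\tau_lz_l,\,2\tau_lz_l].
\]
It follows that
\begin{equation}\label{eq:growth}
z_1^+\ge2z_1,\qquad\frac{z_{i+1}^+}{z_i^+}\ge\frac1{4\Gamma^3}\Big(\frac{z_{i+1}}{z_i}\Big)^3\quad(i<n).
\end{equation}
If $\eps\le1/(4\Gamma^{3/2})$, this implies $\bu+t\bd\in-\mathcal U_I$.

Finally, we show that the Armijo rule selects a long step. For large $R$, the value $t=1$ gives $\tau_1\ge4$. So some trial stepsize $t$ satisfies $4\le\tau_1<4/\beta$. For this $t$, \eqref{eq:merit} and \eqref{eq:growth} yield
\[
\|\bp(\bu)\|^2-\|\bp(\bu+t\bd)\|^2\ge\frac{\chi}{z_1^2}\ge\frac{\sqrt m}{\Gamma z_1^2},
\qquad
2\sigma t\|\bp(\bu)\|^2\le\frac{8\|\bv\|^2}{\beta\Lambda B_1z_1^2}\le\frac{16\Gamma^4m^{1/4}}{\beta z_1^2}.
\]
Thus $t$ satisfies \eqref{eq:armijo} if $m$ is large. The selected stepsize is at least $t$, so it has $\tau_1\ge4$. By \eqref{eq:growth}, the number $z_2/(2\Gamma^{3/2}z_1)\ge2$ is at least cubed in every step. It is bounded by $mz_n\le\|\bu\|$, which completes the proof.
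\end{proof}

Next we show that a fixed proportion of the sets $I$ meets the hypotheses of Lemma \ref{lem:trap}.

\begin{lemma}\label{lem:random}
For $\delta\in(0,1)$, there are $\Gamma$ and $m_1$, depending only on $n$ and $\delta$, with the following property. Let $m\ge m_1$ and $0\le W\le2m$, and let $\bA$ have independent standard normal entries. Then, with probability at least $1-\delta$, at least a quarter of the $\binom m{n-1}$ sets $I$ are $\Gamma$-regular with $\chi>0$.
\end{lemma}

\begin{proof}
We write $Y=O_P(s_m)$ if $Y/s_m$ is bounded in probability as $m\to\infty$. All such statements are uniform in $W$. In this proof, $\ba_i$ and $\bff_i$ denote the vectors before the sign changes, so that
\begin{equation}\label{eq:chi}
B_i=|\ip{\bb}{\bff_i}|,\qquad\chi=\sgn(\ip{\bb}{\bff_1})\,\ip{\bv}{\ba_1}.
\end{equation}

We begin with the regularity of a single set $I$. The laws of $\ba_i$, $\bff_i$ $(i<n)$ and $\bnu$ do not depend on $m$, and $\bnu$ almost surely has no zero entry. Given the rows in $I$, the variables $\xi_k$ and $\boldsymbol\zeta_k:=\sgn(\xi_k)\mathbf P\ba_k$, $k\ge n$, are independent and standard normal in $\R$ and $\bnu^\perp$, respectively. For $0<h\le1$, with $C=C(n)$,
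\begin{equation}\label{eq:trunc}
\mathbb P\big(\min_{k\ge n}|\xi_k|\le h\big)\le mh,\qquad
\mathbb E\big[(1+\|\ba_k\|)^2\xi_k^{-2}\,\mathbf 1_{|\xi_k|>h}\big]\le C/h .
\end{equation}
Taking for $h$ a small multiple of $1/m$ shows that the sum in (R2) is $O_P(1)$. The same truncation gives $\Xi=O_P(\log m)$. Also $\Xi\to\infty$ in probability, since $\mathbb E|\xi_k|^{-1}=\infty$.

Given in addition the $\xi_k$, the variable $\ip{\bb}{\bff_i}=\sum_k(m\xi_k)^{-2}\ip{\boldsymbol\zeta_k}{\bff_i}$ is centered normal with standard deviation at least $\|\bff_i\|(m\min_k|\xi_k|)^{-2}$. As $m\min_k|\xi_k|=O_P(1)$, we get $1/B_i=O_P(1)$.

The bounds $S\ge\sum_k|\xi_k|$ and $\|\bv\|\le\sum_k\|\ba_k\|+W\sqrt n$ give $m/S=O_P(1)$ and $\|\bv\|=O_P(m)$. Moreover,
\[
\mathbf P\bv=\sum_{k\ge n}\boldsymbol\zeta_k+W\mathbf P\sgn\bnu+O_P(1)=O_P(\sqrt m+W).
\]
Up to $O_P(1)$, the number $\ip{\bv}{\ba_1}$ thus equals a variable $Y$ which, given the rows in $I$, is normal with mean $\mu=W\ip{\sgn\bnu}{\ba_1}$ and standard deviation $s=\sqrt{m-n+1}\,\|\ba_1\|$. The ratio $(|\mu|+s)/|Y|$ is bounded in probability, uniformly over all normal laws. Almost surely, $\ba_1$ is not orthogonal to any sign vector. Hence $(\sqrt m+W)/|\chi|=O_P(1)$.

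We can therefore fix $\Gamma$ such that, for large $m$, each $I$ fails to be $\Gamma$-regular with probability at most $\delta/16$. By Markov's inequality, with probability at least $1-\delta/2$, at most one eighth of the sets are not $\Gamma$-regular.

Now we turn to the signs. Let $I'$ be disjoint from $I$, and mark its quantities by a prime. Let $\mathcal N$ be the set of all $k\notin I\cup I'$ with $|\xi_k|\le m^{-3/4}$. Let $\mathcal T$ be the transformation of $\bA$ which reflects the rows in $\mathcal N$ in the hyperplane $\bnu^\perp$ and keeps all other rows. It preserves $\mathcal N$ and the law of $\bA$. We have $\sum_{k\in\mathcal N}(1+\|\ba_k\|)=O_P(m^{1/4})$. With probability tending to one, $\mathcal T$ acts as follows.
\begin{enumerate}[label=(\alph*)]
\item It keeps the signs of $\ip{\bv}{\ba_1}$ and $\ip{\bv'}{\ba_1'}$. Indeed, it changes $\bv$ and $\bv'$ by $O_P(m^{1/4})$, while $\sqrt m/|\chi|$ and $\sqrt m/|\chi'|$ are $O_P(1)$.
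\item It reverses the sign of $\ip{\bb}{\bff_1}$. Indeed, the terms with $k\in\mathcal N$ change sign. The other terms add up to $O_P(m^{-1/4})$ by \eqref{eq:trunc}, while $1/B_1=O_P(1)$.
\item It keeps the sign of $\ip{\bb'}{\bff_1'}$. Given the rows in $I\cup I'$ and the $\xi_k$, each $\xi_k'$ with $k\in\mathcal N$ is normal with variance $1-\ip{\bnu}{\bnu'}^2$. This variance is almost surely positive and its law does not depend on $m$. So $|\xi_k'|\ge m^{-1/2}$ for all $k\in\mathcal N$, with probability tending to one. Hence the rows in $\mathcal N$ contribute $O_P(m^{-3/4})$ to $\bb'$. By invariance of the law, the same holds after applying $\mathcal T$, while $1/B_1'=O_P(1)$.
\end{enumerate}
By \eqref{eq:chi}, we obtain $\mathbb E\sgn(\chi\chi')=-\mathbb E\sgn(\chi\chi')+o(1)$, so this expectation tends to zero. It is the same for all disjoint pairs, and the proportion of intersecting pairs tends to zero. Thus the average of $\sgn\chi$ over all $I$ tends to zero in mean square. For large $m$, its modulus is at most $1/8$ with probability at least $1-\delta/2$.

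Let $\pi_\pm$ be the proportion of sets which are $\Gamma$-regular with $\pm\chi>0$. On the intersection of the two events, $\pi_++\pi_-\ge7/8$ and $\pi_+-\pi_-\ge-1/4$. Hence $\pi_+\ge1/4$.
\end{proof}

We can now prove the main result. Let $\mathbb B_T$ be the ball of radius $T$ about the origin.

\begin{theorem}\label{th:gauss}
Let $n\ge2$ and $\delta,\beta\in(0,1)$. There are $c=c(n,\delta)>0$ and $m_0=m_0(n,\delta,\beta)$ with the following property. Let $m\ge m_0$ and $0<w\le2$, and consider \eqref{eq:reg}, \eqref{eq:L1L2} with independent standard normal entries of $\bA$. With probability at least $1-\delta$, for all $\by\in\R^m$, $\gamma>0$ and $\sigma\in(0,\frac12)$ there is an open set $\mathcal D\subset\R^n$ with
\[
\liminf_{T\to\infty}\frac{\vol(\mathcal D\cap\mathbb B_T)}{\vol(\mathbb B_T)}\ge c
\]
such that, for every $\bu^{(0)}\in\mathcal D$, the iterates of $\mathtt{modBSSN}$ satisfy $\|\bu^{(j)}\|\ge2^{3^j}$ for all $j$.
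\end{theorem}

\begin{proof}
Take $\Gamma$ from Lemma \ref{lem:random}, then a small $\eps=\eps(n,\Gamma)$, and then $m_0$ so that Lemmas \ref{lem:trap} and \ref{lem:random} apply. Let $\mathcal D$ be the union of the sets $\mathcal U_I$ over all $\Gamma$-regular $I$ with $\chi>0$. The growth of the iterates follows from Lemma \ref{lem:trap}. As $T\to\infty$, the sets $\mathcal D/T$ increase to the union of the corresponding cones $\mathcal C_I$. It remains to bound the volume of this union in $\mathbb B_1$.

On $\mathcal C_I$, \eqref{eq:cone} and (R2) give
\[
|\ip{\ba_k}{\bu}|\ge\frac{z_n}{2\sqrt\Gamma}>\eps z_n>|\ip{\ba_i}{\bu}|\qquad(k\notin I,\ i\in I).
\]
So $\bu$ determines $I$, and the cones are disjoint. By \eqref{eq:cone}, the part of $\mathcal C_I$ with $z_n<1/(2m)$ lies in $\mathbb B_1$. In the coordinates $z_l$, it has volume $c_0m^{-n}$ with $c_0=c_0(n,\eps)>0$. By Hadamard's inequality, the determinant of the map $\bu\mapsto(z_l)_l$ has modulus at most $\Gamma^{n-1}/m$. Thus $\vol(\mathcal C_I\cap\mathbb B_1)\ge c_0(\Gamma m)^{1-n}$. There are at least $\frac14\binom m{n-1}\ge\frac14(m/n)^{n-1}$ cones, so we may take $c=c_0(\Gamma n)^{1-n}/(4\vol\mathbb B_1)$.
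\end{proof}

\begin{remark}\label{rem:other}
The proof uses the method only through \eqref{eq:far}, and it allows any stepsize which is at least the Armijo stepsize. It therefore covers the variants \texttt{BSSN} and \texttt{hybridBSSN} of \cite{HR}, as well as the nonmonotone rule of \cite{GLL86} applied to $\Theta$. It also covers $w=0$, that is, Newton's method with backtracking on $\|\nabla g\|^2$. This is the exact form of Newton-MR \cite{NewtonMR} for our problem. For $w=0$, the iteration commutes with translations. Hence, for fixed noise, it diverges from $\bu^{(0)}=\mathbf 0$ for a set of true coefficient vectors of asymptotic density at least $c$.
\end{remark}

\begin{remark}\label{rem:scope}
Two limitations of Theorem \ref{th:gauss} are unavoidable. First, for $n=1$ the function $F$ is strictly increasing. The iterates on either side of $u^*$ then move toward $u^*$, and Lemma \ref{lem:bounded} gives convergence.

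Second, the starting vector $\mathbf 0$ is safe for fixed $w>0$ and large $m$. Let $L=\sup\varphi'$, and let $\underline s$ and $\overline s$ be the minimum and maximum of $L\|\bA\mathbf x\|_1/m$ on the unit sphere. Then $\varrho\ge\underline s+w$ and $\|\nabla g\|\le\overline s$, so $\|\bF(\mathbf 0)\|\le\gamma(\overline s-w)_+$. By Lemma \ref{lem:bounded}, the method converges from $\mathbf 0$ for all $\by$ if $2w>\overline s-\underline s$. For Gaussian designs, $\overline s-\underline s\to0$ by the uniform law of large numbers.
\end{remark}

\subsection{Divergence for general measure functions}

Theorem \ref{th:gauss} relies on the expansion \eqref{eq:tails}. A different mechanism applies to a large class of bounded influence functions, including that of $\log\cosh$, and it works from the starting vector $\mathbf 0$. One coordinate supplies just enough decrease of $\Theta$ to have a step accepted, and this step is far too long for the other coordinate.

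\begin{theorem}\label{th:dichotomy}
Let $\varphi\in C^3(\R)$ be even, with $\varphi''$ positive and bounded. Fix $\gamma>0$, $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$.
\begin{itemize}
\item[(i)] If $\varphi'$ is unbounded, then $\mathtt{modBSSN}$ converges to $\bu^*$ for all injective $\bA$, all $\by$, all $w>0$ and all starting vectors.
\item[(ii)] Let $\varphi''(r)=O(|r|^{-1-\kappa})$ for some $\kappa>0$ and $\varphi'''(r)\to0$ as $|r|\to\infty$. Then there are an injective $\bA\in\R^{3\times2}$ and $y_1\in\R$ such that, for all sufficiently small $w>0$ and sufficiently large $y_2,y_3$, the iterates of $\mathtt{modBSSN}$ with $\bu^{(0)}=\mathbf 0$ satisfy $\|\bu^{(j)}\|\to\infty$.
\end{itemize}
In particular, for $\varphi''(r)=(1+r^2)^{-s/2}$ with $s\ge0$, the method converges for all data if and only if $s\le1$, that is, if and only if $\varphi'$ is unbounded.
\end{theorem}

\begin{proof}
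In case (i) we have $\varrho=\infty$, and Lemma \ref{lem:bounded} applies.

For (ii), we drop the factor $1/m$ by rescaling. Let $L=\sup\varphi'<\infty$, so that $L-|\varphi'(r)|=O(|r|^{-\kappa})$. By Sard's theorem, $\varphi''$ has a regular value in $(0,\varphi''(0))$. Let $r_0$ be its largest preimage. Then $\varphi'''(r_0)<0$, and $\varphi''\le\varphi''(r_0)$ on $[r_0,\infty)$. Choose $\alpha>1$ so large that the negative, increasing function $\psi_0(x):=\varphi'(x+r_0)-\alpha L$ satisfies
\[
\psi_0(0)\psi_0''(0)>8\psi_0'(0)^2 .
\]
Define $\eta_0>0$ by $(1-\sigma)\psi_0(0)^2=\sigma\eta_0^2L^2$. Let $\bA$ have the rows $(1,0)$, $(\alpha,0)$ and $(0,\eta)$, with $\eta\in(\eta_0/2,\eta_0)$ to be chosen, and let $y_1=-r_0$. The Hessian is diagonal. We write $x=u_1$ and $r=\eta u_2-y_3$.

We first study the coordinate $x$. As $w\to0$ and $y_2\to\infty$, the function
\[
\psi(x):=h_1^+/\gamma=\varphi'(x+r_0)+\alpha\varphi'(\alpha x-y_2)+w
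\]
tends to $\psi_0$ in $C^2$ on bounded intervals. On any fixed bounded subinterval of $[0,\infty)$ we therefore eventually have $\psi<0$, $1\in\oA+$, $F_1=\gamma\psi$ and $d_1=-\psi/\psi'>0$. Taylor's formula gives
\begin{gather*}
\psi(x+td_1)^2=\big(1-2t+E(x,t)t^2\big)\psi(x)^2,\\
E(x,t):=\psi'(x)^{-2}\int_0^1(1-s)(\psi^2)''(x+std_1)\,ds .
\end{gather*}
For $\psi=\psi_0$, we have $E(0,0)>9$ by the choice of $\alpha$. We also have $E(0,t)\ge1$ on $[0,1]$, because $\psi_0(td_1)\le(1-t)\psi_0(0)\le0$ by the choice of $r_0$. By continuity, there are $\bar x,t_0,\bar E>0$ such that, for small $w$, large $y_2$ and $0\le x\le\bar x$,
\begin{equation}\label{eq:E}
\tfrac12\le E(x,t)\le\bar E\quad(0\le t\le1),\qquad E(x,t)\ge9\quad(0\le t\le t_0).
\end{equation}
In this range, $\psi^2$ lies between two positive constants. Fix $\theta>0$ with $\theta\bar E\psi^2\le1$ there.

Put $Q:=(\eta L+w)^2$, $Z:=(F_2/\gamma)^2$ and $\Delta=\Delta(x):=(1-\sigma)\psi(x)^2-\sigma Q$. We show that all iterates satisfy
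\begin{equation}\label{eq:inv}
\begin{gathered}
0\le x<\bar x,\qquad0<\Delta\le\Delta_0,\qquad|r|\ge y_3,\qquad|r|^{-\kappa}\le\Delta^4,\\
|Z-Q|\le\Delta^3,\qquad2\in\oA{},\qquad F_2\,r>0 .
\end{gathered}
\end{equation}
Here $\Delta_0>0$ is small. Neither $\Delta_0$ nor the constants below depend on $\eta,w,y_2,y_3$.

Choose $\eta$ so close to $\eta_0$ that, as $w\to0$ and $y_2\to\infty$, the limit of $\Delta(0)$ lies in $(0,\Delta_0)$ and the limit of $\Delta(\bar x)$ is negative. At $\bu=\mathbf 0$, we have $r=-y_3$ and, for small $w$ and large $y_3$, $F_2=h_2^+=\gamma(\eta\varphi'(-y_3)+w)<0$. Both $Z$ and $Q$ tend to $\eta^2L^2$ as $w\to0$ and $y_3\to\infty$. So \eqref{eq:inv} holds at $\mathbf 0$ for small $w$ and large $y_2,y_3$. We may also assume $\Delta(\bar x)<0$ and $y_3>\gamma\eta(\eta L+w)$.

Suppose that \eqref{eq:inv} holds at $\bu$. Let $\beta\theta\Delta\le t\le1$, and mark quantities at $\bu+t\bd$ by a hat. We have
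\[
\hat r=r-\frac{tF_2}{\gamma\eta\varphi''(r)},\qquad Z\ge Q/2 .
\]
Hence, for small $\Delta_0$, the sign of $\hat r$ is opposite to that of $r$, and with a constant $c_1>0$,
\begin{equation}\label{eq:flip}
|\hat r|\ge(c_1\Delta|r|^\kappa-1)|r|\ge\Delta^{-2}|r|\ge2|r| .
\end{equation}
Thus $\hat u_2=(\hat r+y_3)/\eta$ has the sign of $\hat r$, and $|\hat u_2|\ge y_3/\eta>\sup|h_2^\pm|$. So the index $2$ is active at $\bu+t\bd$, with $\hat F_2=\gamma(\eta\varphi'(\hat r)+w\sgn\hat r)$ and $\hat Z-Q=O(\Delta^4)$. It follows that
\begin{equation}\label{eq:gate}
\gamma^{-2}\big(\Theta(\bu+t\bd)-(1-2\sigma t)\Theta(\bu)\big)=-2t\Delta+E(x,t)\psi(x)^2t^2+O(\Delta^3).
\end{equation}
For the trial stepsize in $(\beta\theta\Delta,\theta\Delta]$, the right-hand side is at most $-\beta\theta\Delta^2+O(\Delta^3)<0$. The selected stepsize $t$ therefore exceeds $\beta\theta\Delta$, and \eqref{eq:flip} and \eqref{eq:gate} apply to it.

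Since $t$ is accepted, \eqref{eq:gate} gives $E\psi^2t\le3\Delta$. By the first part of \eqref{eq:E}, $t\le t_0$. By the second part, $\psi^2t\le\Delta/3$. Consequently
\[
\Delta/3\le\Delta-2\psi^2t\le\hat\Delta<\Delta .
\]
As $\Delta(\cdot)$ is decreasing and $\Delta(\bar x)<0$, we get $\hat x<\bar x$. For small $\Delta_0$, we also have $|\hat r|^{-\kappa}\le\Delta^{4+2\kappa}\le\hat\Delta^4$ and $|\hat Z-Q|\le\hat\Delta^3$. So \eqref{eq:inv} is preserved, and \eqref{eq:flip} proves divergence.
\end{proof}

\section{Global convergence and local convergence speed}\label{sec:conv}

We now analyze \texttt{safeBSSN}, first in $\R^n$ and then in $\ell_2$.

\subsection{Convergence of the safeguarded method}

\begin{theorem}\label{th:global}
Let Assumption \ref{ass} hold. For every $\gamma>0$ and every starting vector, the iterates of $\mathtt{safeBSSN}$ converge to $\bu^*$, and the stepsizes are bounded away from zero.
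\end{theorem}

\begin{proof}
Summing \eqref{eq:armijo} gives $\sum_jt_j\Theta(\bu^{(j)})\le\Theta(\bu^{(0)})/(2\sigma)$. Summing \eqref{eq:guard} then gives $\Phi(\bu^{(j)})\le\Phi(\bu^{(0)})+c_2\Theta(\bu^{(0)})/(2\sigma)$. By \eqref{eq:fbe},
\begin{equation}\label{eq:apriori}
J\big(\bu^{(j)}-\bF(\bu^{(j)})\big)\le J(\bu^{(0)})+\frac{c_2}{\sigma}\Theta(\bu^{(0)}),\qquad\|\bF(\bu^{(j)})\|\le\|\bF(\bu^{(0)})\| .
\end{equation}
Since $J$ is coercive, the iterates are bounded. Lemma \ref{lem:guard} bounds the stepsizes from below. Hence $\Theta(\bu^{(j)})\to0$ at a linear rate, and $\bu^{(j)}\to\bu^*$.
\end{proof}

In \cite[Theorem 13]{HR}, full steps are obtained under strict complementarity, that is, $u_k^*\ne h_k^\pm(\bu^*)$ for all $k$. The next theorem does not need this condition.

\begin{theorem}\label{th:local}
In the situation of Theorem \ref{th:global}, there is $C>0$ such that, for all large $j$,
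\[
t_j=1,\qquad\|\bu^{(j+1)}-\bu^*\|\le C\|\bu^{(j)}-\bu^*\|^2 .
\]
If $g$ is quadratic, $\bu^*$ is reached after finitely many steps.
\end{theorem}

\begin{proof}
Optimality means that $h_k^-(\bu^*)\le0\le h_k^+(\bu^*)$, with $h_k^\pm(\bu^*)=0$ if $\pm u_k^*>0$. Let $\bu$ be close to $\bu^*$, and put $\hat\bu=\bu+\bd$. By \eqref{eq:d}, every index falls under one of two cases.

In the first case, $k\notin\oA{}$ and $\hat u_k=0$. Near $\bu^*$, all indices with $u_k^*\ne0$ belong to $\oA{}$. Hence $\hat u_k=u_k^*$.

In the second case, $k\in\oA\pm\cup\oI\pm$ and $h_k^\pm+e_k=0$. Take the upper sign. Then $h_k^+\le\max\{u_k,0\}$. If $h_k^+(\bu^*)$ were positive, we would have $u_k^*=0$, and this inequality would fail near $\bu^*$. So $h_k^+(\bu^*)=0$, that is, $(\nabla g(\bu)+\bM\bd-\nabla g(\bu^*))_k=0$. The lower sign is symmetric.

Thus $\hat\bu-\bu^*$ is orthogonal to $\nabla g(\bu)+\bM\bd-\nabla g(\bu^*)$. Equivalently,
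\[
\ip{\bM(\hat\bu-\bu^*)}{\hat\bu-\bu^*}=\ip{\nabla g(\bu^*)-\nabla g(\bu)-\bM(\bu^*-\bu)}{\hat\bu-\bu^*}.
\]
This yields $\|\hat\bu-\bu^*\|\le C\|\bu-\bu^*\|^2$, and $\hat\bu=\bu^*$ for quadratic $g$.

It remains to check both tests for $t=1$. Near $\bu^*$, we have $\|\bu-\bu^*\|\le2\|\bd\|=O(\|\bF\|)$ by \eqref{eq:descent}. Hence $\|\hat\bu-\bu^*\|=O(\Theta)$ and $\Theta(\hat\bu)=O(\Theta^2)$, where $\Theta=\Theta(\bu)$. This gives \eqref{eq:armijo}. Since $\Phi(\bu^*)=J(\bu^*)$ and $\nabla\Phi(\bu^*)=\mathbf 0$, we have $\Phi(\hat\bu)\le J(\bu^*)+O(\Theta^2)$. A Taylor expansion of $g(\bu-\bF)$ shows that
\[
\Phi(\bu)+\ip{\bM\bF}{\bF}=J(\bu-\bF)+\tfrac12\ip{\bM\bF}{\bF}+\frac{\Theta}{2\gamma}+O(\Theta^{3/2})\ge J(\bu^*)+\frac{\Theta}{4\gamma}
\]
for small $\Theta$. This gives \eqref{eq:guard}.
\end{proof}

\begin{remark}\label{rem:linear}
Theorem \ref{th:global} also holds with the original choice $q_k=F_k$. That choice can, however, lead to merely linear convergence at a degenerate minimizer. Let $n=2$ and $\gamma=w_1=w_2=1$. Near $\bu^*=\mathbf 0$, let
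\[
g(\bu)=\tfrac12\ip{\mathbf N\bu}{\bu}-u_1-u_2-\tfrac13(u_1^3+u_2^3),\qquad\mathbf N^{-1}=\begin{pmatrix}2&-1/2\\-1/2&2\end{pmatrix},
\]
and cut off the cubic term smoothly so that $g$ is uniformly convex. Suppose that $\mathbf h^+(\bu)=(s,0)-\boldsymbol\omega$ with small $s>0$, $\omega_2>0$ and $\|\boldsymbol\omega\|\le s^{3/2}$. Then $\bu=s(2,-\frac12)+o(s)$, $1\in\oA+$, $2\in\oI+$ and $F_2=u_2$. The vector $\bd=-\bM^{-1}\bF=s(-\frac94,\frac32)+o(s)$ has $u_2+d_2>0$, so it solves \eqref{eq:d} with $q_2=F_2$. Moreover,
\[
\mathbf h^+(\bu+\bd)=(0,s')-(d_1^2,d_2^2),\qquad s'=h_2^+-u_2=s/2+o(s).
\]
This is the same situation with the indices exchanged. For $\sigma<3/8$, \texttt{modBSSN} therefore takes only full steps and converges linearly with ratio $1/2$. So full steps alone do not suffice for the quadratic rate in \cite[Theorem 14]{HR}; a condition such as the strict complementarity of \cite[Theorem 13]{HR} is needed there too.
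\end{remark}

\subsection{Convergence for ill-posed problems in $\ell_2$}

The bound \eqref{eq:apriori} involves neither the dimension nor a lower bound on the Hessian. This allows us to treat \eqref{eq:min} with $n=\infty$. We identify $\R^n$ with the sequences supported in $\{1,\dots,n\}$, and call the restriction of $J$ to $\R^n$ the problem of size $n$. The problem of size $\infty$ is the one on $\ell_2$.

\begin{theorem}\label{th:l2}
Let $w_k\ge w_0>0$. Let $g\colon\ell_2\to[0,\infty)$ be convex, with a locally Lipschitz continuous Hessian which is bounded by $c_2$ and positive definite on every $\R^n$. Suppose that $\nabla g$ maps bounded sets into compact sets, and let $\bu^{(0)}$ have finite support. Then there is $N$ such that $\mathtt{safeBSSN}$ produces the same iterates for all sizes $N\le n\le\infty$. They converge to a minimizer of $J$ on $\ell_2$, and the conclusions of Theorem \ref{th:local} hold.
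\end{theorem}

\begin{proof}
The two inequalities in \eqref{eq:fbe} are valid in $\ell_2$. The first is the descent lemma for $g$. The second holds because $\bu-\bF$ minimizes the proximal model whose value at $\bu$ is $J(\bu)$. So, for every size, \eqref{eq:apriori} holds for each trial point which passes both tests. The value $\Theta(\bu^{(0)})$ for size $n$ is at most its value for size $\infty$, and $J\ge w_0\|\cdot\|$. Hence $\bu^{(0)}$ and all these trial points lie in a closed ball $\mathbb B$ which does not depend on $n$.

By compactness, there is $N$ with $\bu^{(0)}\in\R^N$ and $|(\nabla g(\bu))_k|<w_0$ for all $\bu\in\mathbb B$ and $k>N$. At a point of $\mathbb B\cap\R^N$, every $k>N$ lies in $\oI\circ$ and has $F_k=d_k=0$. Thus $\bF$, $\Phi$ and $\bd$ at such a point are the same for all sizes $n\ge N$. A trial point which passes both tests for one of these sizes lies in $\mathbb B\cap\R^N$, so it passes them for all. By induction, the iterates coincide. Theorems \ref{th:global} and \ref{th:local} apply for size $N$. The limit lies in $\mathbb B\cap\R^N$, so it is a zero of $\bF$ for size $\infty$ as well.
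\end{proof}

For example, let $g(\bu)=\frac12\|K\bu-\by\|^2$ with a compact, injective operator $K$. Then \texttt{safeBSSN}, started at $\mathbf 0$ with any $\gamma>0$, finds the $\ell_1$-Tikhonov minimizer exactly after finitely many steps. Their number is the same for all sufficiently large truncation levels.

\section{Conclusion}

We have shown that compactness of the level sets cannot be dropped from the convergence theory of the modified B-semismooth Newton method. For the $L_1$-$L_2$ estimator with a Gaussian design, the method typically diverges from a set of starting vectors of positive asymptotic density, uniformly in the sample size. Within the power-law family of M-estimators, it converges for all data exactly when the influence function is unbounded. A growth test on the forward-backward envelope restores global convergence for every $\gamma$. With a changed right-hand side in the complementarity problem, the convergence is locally quadratic also at degenerate minimizers.

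Theorem \ref{th:gauss} is asymptotic. Its proof yields a very small density $c$ and a large $m_0$, and it makes no claim about the particular sizes used in \cite{HR}. It remains open how large the density really is, and what happens when $n$ grows with $m$. We also do not know whether divergence is typical for exponentially saturating influence functions, since the design in Theorem \ref{th:dichotomy} has a special structure.

\end{document}
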